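# The Information in a Fixed Aperture and the Shape of the Best Convex Pinhole

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information a fixed two-dimensional aperture delivers at high signal-to-noise ratio, under geometric optics with white Gaussian noise and a Gaussian scene of power spectrum $|k|^{-\beta}$, $\beta\ge0$. For every mask of bounded variation whose edges lie on countably many $C^2$ arcs, we find the exact coefficient of $\mathrm{SNR}^{2/(3+\beta)}$ in the mutual information. The formula allows gray levels, finite scenes and sensors, and radiometric falloff. We then maximize the coefficient over all convex pinholes of a given area, for every $\beta$. Provided it fits in the camera without vignetting, the best pinhole is a specific curved triangle, unique up to the symmetries of the problem. For IID scenes it is the shadow of an octant of a ball. The proof rests on a new family of sharp isoperimetric inequalities.

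## 1. Introduction

Many lensless cameras use an aperture whose shape stays fixed as the sensor improves. Pinholes are of this kind, and so are the objects whose shadows make non-line-of-sight imaging possible. Once the blur is removed by computation, it is natural to ask what feature of such an aperture carries the information, and which shape carries the most.

Yedidia, Thrampoulidis and Wornell [1] proposed comparing apertures by mutual information under thermal and shot noise. They analyzed one-dimensional circulant masks with pixel-sized features. They also pointed to two-dimensional masks, pinholes of fixed size and naturally occurring occluders, which that analysis does not cover.

This paper treats these cases at high SNR, for Gaussian power-law scenes. Proposition 3.1 gives the leading coefficient of the information of any fixed mask of bounded variation with countably $C^2$ edges. It needs no circulant assumption, and it shows that only curved edges contribute. Propositions 3.2 and 3.3 identify the best convex pinhole of a given transmissivity, whenever that pinhole fits without vignetting. In the circulant model, a round pinhole of equal area needs about 20% more exposure to match it when $\beta=0$, and about 39% more when $\beta=2$.

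Classical pinhole design concerns the size of the hole [3], and accidental pinholes and pinspecks were demonstrated in [4]. Ajjanagadde et al. [2] found pixel-scale masks that are optimal up to a constant factor in exposure, and suggested studying a continuous model. Information-based design has also been pursued numerically [5]. Curved triangles have been proposed as layouts for interferometers [6].

On the mathematical side, the Fourier transform of a smooth, positively curved convex body has a classical expansion [7]. For rough sets, mean-square asymptotics [8, 9] and weak-type bounds [10] are known. These bound the order of the information but do not give its coefficient. Our approximation scheme follows Birman and Solomyak [11]. The geometric part uses the hexagon argument for bodies with a prescribed difference body, from Ohmann's problem as treated by Chakerian [12, 13]. It also uses the multiplicative Prékopa–Leindler method, as in [14]. The optimal arcs solve an equation studied by Andrews [15]. To our knowledge, the information formula, inequality (7) and its extremal bodies are new.

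## 2. Model

**Scene.** We work on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with $e_k(x)=e^{2\pi ik\cdot x}$. The scene is Gaussian with covariance $Qe_k=d_ke_k$, where $d_0=1$ and $d_k=|k|^{-\beta}$ otherwise. The case $\beta=0$ is the IID scene, and $\beta=1$ is the analogue of the $1/f$ prior of [1]. Throughout,
$$q=\frac{2}{3+\beta},\qquad p=\frac q{1-q}=\frac2{1+\beta}.$$

**Aperture.** A mask is a function $a:\mathbb T^2\to[0,1]$, and its transmissivity is $\rho=\int a$. A bounded real function is *regular* if it has bounded variation and its jump set $\Gamma$ is covered, up to length zero, by countably many $C^2$ arcs. Piecewise smooth masks are regular, and so is the indicator of every convex body [16].

**Imaging plane.** A scene $g$ produces the image
$$Ag(x)=\int b(x,y)\,a(x-y)\,g(y)\,dy,\qquad b(x,y)=b_1(x)b_2(y)b_3(x,y).$$
Here $b_1,b_2$ are bounded and measurable, and $b_3$ is smooth. The *circulant model* is $b=1$. The factors $b_1,b_2$ can describe a finite sensor and a finite scene, scaled to fit inside one period. The factor $b_3$ can describe distance attenuation and cosine falloff.

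**Noise.** The noise is white and Gaussian, with thermal part $W$ and shot part $\rho J$ as in [1]. At exposure $t$ the SNR is $\gamma=t/(W+\rho J)$.

**Mutual information.** With the normalization of [1],
$$\mathcal I=\log\det(I+\gamma AQA^*).$$
We let $\gamma\to\infty$ with $a$ and $b$ fixed.

**Edges.** The curvature vector $\boldsymbol\kappa$ is defined almost everywhere on $\Gamma$. It does not depend on the cover, since two $C^2$ arcs have the same tangent and curvature almost everywhere on their intersection. Put $\kappa=|\boldsymbol\kappa|$ and $u_\theta=(\cos\theta,\sin\theta)$.

Let $\Gamma_\theta$ be the set of edge points with $\kappa\neq0$ and normal $\pm u_\theta$. For $z\in\Gamma_\theta$, let $j_\theta(z)$ be the jump of $a$ on crossing $z$ in direction $u_\theta$. We write $j$ for its absolute value. Define
$$\alpha_\theta(z)=j_\theta(z)\,\kappa(z)^{-1/2}e^{-\frac{i\pi}4\operatorname{sgn}(\boldsymbol\kappa(z)\cdot u_\theta)},\qquad f(\theta)=\sum_{z\in\Gamma_\theta}|\alpha_\theta(z)|^2,$$
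$$A_\theta g(x)=\sum_{z\in\Gamma_\theta}\alpha_\theta(z)\,b(x,x-z)\,g(x-z).$$
Thus $A_\theta$ is a camera with one ideal pinhole at each point of $\Gamma_\theta$.

For a finite sum $Xg(x)=\sum_zw_z(x)g(x-z)$ with bounded weights, set $\tau(X)=\int w_0$. The average of $\langle Xe_k,e_k\rangle$ over a large square of frequencies tends to $\tau(X)$, uniformly in the position of the square. Hence $\tau$ extends to the norm closure of these operators, where it is a tracial state. Write $|X|=(X^*X)^{1/2}$. If $\Gamma_\theta$ is infinite, $\tau(|A_\theta|^{2q})$ means the limit over finite truncations, which exists for almost every $\theta$ (Appendix A.2).

**Convex pinholes.** A convex pinhole is $a=1_K$, where $K$ is a convex body inside an open unit square. Thus $\rho=|K|$. When optimizing over pinholes we take
$$b(x,y)=1_{\Omega_1}(x)1_{\Omega_2}(y),\qquad v=\min(|\Omega_1|,|\Omega_2|)>0.\tag{1}$$
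The pinhole is *unvignetted* if $|\Omega_1\cap(\Omega_2+z)|=v$ for all $z\in K$. This holds, for example, when the sensor catches the whole image. In the circulant model it always holds, and $v=1$.

## 3. Results

All proofs are in Appendix A.

### 3.1. General apertures

**Proposition 3.1.** *Let $\beta\ge0$, let $a$ be a regular mask, and let $b=b_1b_2b_3$ be as in Section 2. Then*
$$\Lambda:=\lim_{\gamma\to\infty}\frac{\mathcal I}{\gamma^{q}}=C_q\int_0^{2\pi}\tau\big(|A_\theta|^{2q}\big)\,d\theta,\qquad C_q=\frac{\pi}{2(2\pi)^{2q}\sin\pi q}.\tag{2}$$

*Remark 1.* Suppose that, for almost every $\theta$, no sensor point and no scene point sees two points of $\Gamma_\theta$ along rays with $b\ne0$. The terms of $A_\theta$ then have orthogonal ranges and orthogonal initial spaces. Since $|d\theta|=\kappa\,ds$, formula (2) becomes
$$\Lambda=2C_q\int_\Gamma j^{2q}\,\kappa^{1-q}\Big(\int|b(x,x-z)|^{2q}dx\Big)\,ds(z).\tag{3}$$
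For IID scenes, $\kappa^{1-q}ds=\kappa^{1/3}ds$ is affine arc length.

*Remark 2.* A regular mask without curved edges has $\Lambda=0$. This covers rectangular windows, straight corners, any fixed pattern of square cells, and continuous gray masks of bounded variation. In the circulant model, every round pinhole or pinspeck outperforms each of these at sufficiently high SNR.

*Remark 3.* The limit (2) is also the large-$n$ limit of the discrete model in [1]. Average a regular mask over the cells of an $N\times N$ grid, and put $n=N^2$. Let $\lambda_k$, for $k\in\mathbb Z^2\cap(-N/2,N/2]^2$, be the eigenvalues of the resulting two-dimensional circulant. For fixed $W,J>0$, with $\Lambda$ computed for $b=1$,
$$\sum_k\log\Big(1+\frac{d_k|\lambda_k|^2}{n(W+\rho J)}\Big)=(\Lambda+o(1))\Big(\frac n{W+\rho J}\Big)^q.$$
In particular, the information per pixel of a fixed regular mask tends to zero.

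### 3.2. Pinhole, IID scene

Let $g_1,g_2,g_3$ be the vertices of an equilateral triangle centered at the origin. Let $K_0$ be the body bounded by the three quarter ellipses
$$g_i\cos s+g_{i+1}\sin s,\qquad 0\le s\le\pi/2.$$
Up to scale, it is the orthogonal projection of $\{x\in\mathbb R_+^3:|x|\le1\}$ along $(1,1,1)$.

**Proposition 3.2.** *Let $\beta=0$ and assume (1). Every convex pinhole of area $\rho$ satisfies*
$$\Lambda\le C_{2/3}\,v\,(36\pi^2\rho)^{1/3}.\tag{4}$$
*Equality forces the pinhole to be an affine image of $K_0$. Every unvignetted pinhole of that form attains equality.*

### 3.3. Pinhole, correlated scene

Consider the initial value problem
$$h''+h=h^{-1-p},\qquad h(0)=m,\quad h'(0)=0.\tag{5}$$
By Lemma A.2, there is exactly one $m\in(0,1)$ for which the first positive root of $h'\sin2\theta=h\cos2\theta$ is $\theta=\pi/6$. For this solution, put
$$E_\beta=\int_{-\pi/6}^{\pi/6}h^{-p}\,d\theta .$$
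The arc $h(\theta)u_\theta+h'(\theta)u_{\theta+\pi/2}$, $|\theta|\le\pi/6$, has its endpoints at equal distances from the origin and at polar angles $\pm\pi/3$. Together with its rotations by $\pm2\pi/3$, it bounds a convex curved triangle $K_\beta$. The curvature of each side is $h^{1+p}$, a power of the distance from the center to the tangent line. At $\beta=0$ the construction gives $K_0$, up to similarity, and $E_0=\pi/2$.

**Proposition 3.3.** *Let $\beta>0$ and assume (1). Every convex pinhole of area $\rho$ satisfies*
$$\Lambda\le2C_q\,v\,(3E_\beta)^{1-q/2}(2\rho)^{q/2}.\tag{6}$$
*Equality forces the pinhole to be similar to $K_\beta$. Every unvignetted pinhole of that form attains equality.*

*Remark 4.* For a planar convex body $D$, let $\sigma_D$ be the image of boundary length under the outer normal. Let $R_D$ be the density of its absolutely continuous part, that is, the radius of curvature. Behind both propositions is the sharp inequality
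$$\int_0^{2\pi}R_{K-K}^{\,q}\,d\theta\le2(3E_\beta)^{1-q/2}(2|K|)^{q/2},\tag{7}$$
which we prove for all planar convex bodies $K$ and all $\beta\geq 0$. At $\beta=0$ it says that the cube of the affine perimeter of $K-K$ is at most $36\pi^2|K|$. Ellipses give only $32\pi^2|K|$.

*Remark 5.* The best shape does not depend on the balance between the two noises, but the best size does. In the circulant model, the optimal value of $\lim t^{-q}\mathcal I$ is proportional to $(\sqrt\rho/(W+\rho J))^q$. This is largest at
$$\rho^\star=W/J,$$
where shot noise equals thermal noise. The body $K_\beta$ contains the triangle on its corners and lies in that triangle's circumscribed disc, so it fits in the cell whenever $\rho\le0.3$. For $0<W/J\le0.3$, this determines the best convex pinhole in both shape and size.

*Remark 6.* In the circulant model, a disc of radius $R$ has two interfering points in each direction. Their relative phase equidistributes for almost every $\theta$, so (2) gives
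$$\Lambda=2\pi C_q(2R)^q\eta,\qquad\eta=\frac1\pi\int_0^\pi(2\cos^2s)^q\,ds.$$
To match $K_\beta$ at equal area, the disc needs its exposure multiplied by a factor between
$$\eta^{-1/q}\sqrt{\frac{\pi}{2(\pi-\sqrt3)}}\qquad\text{and}\qquad\eta^{-1/q}\sqrt{\frac98}.$$
The lower bound is (3) for a Reuleaux triangle. The upper bound is Hölder's inequality combined with (7) at $\beta=0$. The factor is $1.20$ at $\beta=0$, between $1.30$ and $1.31$ at $\beta=1$, and $1.39$ at $\beta=2$. The same bounds show that the Reuleaux triangle, though never optimal here, is within 0.5% of the optimum in exposure.

## 4. Discussion and Future Work

At high SNR a fixed regular aperture acts, in each frequency direction, like a set of ideal pinholes at the points where its edges are normal to that direction. A disc has two such points, and they interfere. The optimal convex pinhole has only one, and it spends as little area as possible on its curved edges.

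The results are asymptotic, and we give no rate of convergence. As in [1], diffraction is ignored and shot noise is modeled as uniform and Gaussian. Area alone places no limit on the amount of edge, which is why we optimize over convex pinholes. The best mask with a prescribed number of convex holes remains open, as does the best pinhole under strong vignetting. Proposition 3.1 gives the objective for both problems.

## Appendix A. Proofs

### A.1. Energy at the edges

In A.1 and A.2, $a$ may be any regular function. Let $\nu$ be a unit normal to $\Gamma$, and define a finite measure $\sigma$ on the circle by
$$\int\varphi\,d\sigma=\int_\Gamma j^2\,[\varphi(\nu)+\varphi(-\nu)]\,ds.$$
Apply the area formula to the normal map of each covering arc. The part of $\Gamma$ where $\kappa=0$ is sent to a null set of directions, and the rest contributes $f(\theta)d\theta$. So $f$ is the density of the absolutely continuous part of $\sigma$, and
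$$\int_0^{2\pi}f\,d\theta=2\int_{\Gamma\cap\{\kappa\ne0\}}j^2\,ds<\infty.\tag{8}$$
Null subsets of $\Gamma$ affect only a null set of directions. Therefore $\alpha_\theta$ is linear in $a$, for almost every $\theta$.

We will use the elementary integral
$$\int_0^\infty\log\Big(1+\frac{x}{4\pi^2}\,r^{-2/q}\Big)\,r\,dr=C_q\,x^q.\tag{9}$$

**Lemma A.1.** *A regular function satisfies $\sum_{|k|>L}|\hat a(k)|^2=O(1/L)$ and*
$$\limsup_{\gamma\to\infty}\gamma^{-2/3}\sum_k\log(1+\gamma|\hat a(k)|^2)\le C_{2/3}\int_0^{2\pi}f^{2/3}d\theta.$$

*Proof.* Since $a$ is bounded and has bounded variation, $\|a(\cdot+\zeta)-a\|_2^2\le C|\zeta|$. Averaging Parseval's identity over $|\zeta|\le1/L$ gives the tail bound.

Next we obtain a directional form of the mean-square asymptotics of [8]. For a one-dimensional function $g$ of bounded variation,
$$\frac1\epsilon\int|g(s+\epsilon)-g(s)|^2ds=\iint\Big(1-\frac{|s-s'|}\epsilon\Big)_+dDg(s)\,dDg(s').$$
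As $\epsilon\to0$ this tends to the sum of the squared jumps. It is at most $2\|g\|_\infty$ times the variation. Slicing [17, Section 3.11] and dominated convergence now give
$$L\,\|a(\cdot+\zeta/L)-a\|_2^2\longrightarrow\int_\Gamma j^2|\nu\cdot\zeta|\,ds.$$

Define the even measures
$$\mu_L=L\sum_{k\neq0}|\hat a(k)|^2\delta_{k/L},\qquad d\mu=\frac{dr\,\sigma(d\theta)}{4\pi^2r^2}.$$
The last limit says that $\int(1-\cos2\pi\zeta\cdot\xi)\,d\mu_L(\xi)$ tends to the same integral against $\mu$. These integrals are at most $C|\zeta|$. Every even $\varphi\in C_c^\infty(\mathbb R^2\setminus0)$ satisfies
$$\varphi(\xi)=-\int\hat\varphi(\zeta)(1-\cos2\pi\zeta\cdot\xi)\,d\zeta.$$
Hence $\mu_L\to\mu$ vaguely on $\mathbb R^2\setminus0$.

Take $L=\gamma^{1/3}$ and a small $\delta>0$. Frequencies $|k|>L/\delta$ contribute $O(\delta L^2)$ to the sum, by $\log(1+x)\le x$. By Jensen's inequality, a shell $|k|\asymp2^i$ contributes at most $C4^i\log(1+CL^38^{-i})$. So frequencies $|k|<\delta L$ contribute $O(\delta L^2+\log L)$.

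On the remaining annulus $\mathcal N=\{\delta\le|\xi|\le1/\delta\}$, use
$$\log(1+x)=\min_{0<w\le1}(wx+w-1-\log w).$$
For every continuous $w:\mathcal N\to[\epsilon,1]$, the upper limit of the contribution divided by $L^2$ is at most
$$\int_{\mathcal N}w\,d\mu+\int_{\mathcal N}(w-1-\log w)\,d\xi.$$
Approximation in $L^1(\mu+d\xi)$ extends this to Borel $w$. Take $w=\epsilon$ on a null set carrying the singular part of $\mu$. Elsewhere take $w=\max\{\epsilon,(1+f(\theta)/4\pi^2r^3)^{-1}\}$. Let $\epsilon\to0$, then $\delta\to0$, and apply (9). ∎

### A.2. Proof of Proposition 3.1

*Step 1: continuity of both sides.* For a compact operator $X$ with singular values $s_n(X)$, put $\mathcal I_\gamma(X)=\sum_n\log(1+\gamma s_n(X)^2)$. Let $\Lambda^+(X)$ and $\Lambda^-(X)$ be the upper and lower limits of $\gamma^{-q}\mathcal I_\gamma(X)$.

Let $n(s,X)$ count the singular values above $s$. Integrating Ky Fan's inequality $n(s,X+Y)\le n((1-\delta)s,X)+n(\delta s,Y)$ against $d\log(1+\gamma s^2)$ gives
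$$\Lambda^\pm(X+Y)\le(1-\delta)^{-2q}\Lambda^\pm(X)+\delta^{-2q}\Lambda^+(Y).\tag{10}$$
Thus $\Lambda^+(X_i-X)\to0$ implies $\Lambda^\pm(X_i)\to\Lambda^\pm(X)$.

For the right side of (2), write $\|X\|_s=\tau(|X|^s)^{1/s}$. For $0<s\le2$ we have $\|X\|_s\le\|X\|_2$, and $\|\cdot\|_s^{\min(1,s)}$ is subadditive [18]. Also
$$\|A_\theta\|_2^2=\sum_z|\alpha_\theta(z)|^2\int|b(x,x-z)|^2dx\le\|b\|_\infty^2f(\theta).\tag{11}$$
So the truncations in Section 2 converge whenever $f(\theta)<\infty$. Moreover, the right side of (2) is continuous with respect to $(\int\|A_\theta\|_2^2\,d\theta)^{1/2}$.

*Step 2: reduction to simple data.* Call $a$ *simple* if it is a finite sum of periodizations of functions $\psi(x)1\{x_2>\varphi(x_1)\}$, each in its own orthogonal coordinates. Here $\psi\in C_c^\infty$, $\varphi\in C^2(\mathbb R)$, and $\varphi''$ lies between two positive constants.

Up to a null set, the curved part of $\Gamma$ is a countable disjoint union of Borel subsets of short pieces of such graphs. Keep finitely many of them. On each, approximate the signed jump, extended by zero, in $L^2(ds)$ by the restriction of some $\psi$. By (8), this produces simple functions $a'$ with $\int f_{a-a'}\,d\theta\to0$, where $f_{a-a'}$ is the function $f$ for $a-a'$.

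Consider the seminorm $[X]=\limsup_n n^{-1/4}\sum_{i\le n}s_i(X)$. It lies between $\limsup n^{3/4}s_n(X)$ and four times that quantity. Since $s_{2n}(XQ^{1/2})\le Cn^{-\beta/4}s_n(X)$,
$$\Lambda^+(XQ^{1/2})\le C[X]^{2q}.\tag{12}$$
Expanding $b_3$ in a Fourier series shows that multiplying a kernel by $b$ multiplies $[\,\cdot\,]$ by at most $\|b_1\|_\infty\|b_2\|_\infty\|\hat b_3\|_{\ell^1}$.

Let $\mathsf C_a$ denote convolution by $a$. Lemma A.1, evaluated at $\gamma=s_n^{-2}$, and Hölder's inequality give
$$[\mathsf C_{a-a'}]\le C\Big(\int f_{a-a'}\,d\theta\Big)^{1/2}.$$
By (10)–(12), we may therefore assume that $a$ is simple.

Now replace $b_1,b_2,b_3$ by their Fejér means. The first two stay bounded and converge in $L^2$, and the Fourier coefficients of the third converge in $\ell^1$. For a bounded function $w$, the restriction of $w\,\mathsf C_a$ to frequencies $|k|>L$ has squared Hilbert–Schmidt norm
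$$\|w\|_{L^2}^2\sum_{|k|>L}|\hat a(k)|^2\le C\|w\|_{L^2}^2/L.$$
The remaining part has rank $O(L^2)$. Hence $[w\,\mathsf C_a]\le C\|w\|_{L^2}$, and the same holds for $\mathsf C_aw$ by taking adjoints. By (10)–(12), both sides of (2) converge under this replacement. So we may also assume that $b$ is a trigonometric polynomial.

*Step 3: stationary phase.* For simple $a$ we claim that
$$\hat a(k)=\frac{r^{-3/2}}{2\pi i}\Big(\sum_{z\in\Gamma_\theta}\alpha_\theta(z)e^{-2\pi ik\cdot z}+o(1)\Big)\tag{13}$$
as $r\to\infty$, uniformly in $\theta$ and in $k$ within a fixed distance of $ru_\theta$.

It is enough to treat one summand. First let $k=ru$ with $u=u_\theta=(u^1,u^2)$. Then $2\pi ir\,\hat a(k)=\widehat{\partial_ua}(k)$. The absolutely continuous part of $\partial_ua$ has bounded variation, so it contributes $O(1/r)$. The jump part is an oscillatory integral with a compactly supported $C^1$ amplitude and phase $-2\pi r(u^1s+u^2\varphi(s))$.

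If $|u^2|$ is small, integration by parts gives $O(1/r)$. Otherwise the phase has a unique critical point $s_0$, and its derivative is monotone. Van der Corput's lemma bounds the part with $|s-s_0|>Br^{-1/2}$ by $O(B^{-1}r^{-1/2})$. On the rest, rescale by $\sqrt r$, use the local uniform continuity of $\varphi''$, and let $B\to\infty$. The Fresnel integral gives (13).

For general $k$, the direction of $k$ differs from $\theta$ by $O(1/r)$. The critical point moves by $O(1/r)$, so by stationarity $k\cdot z$ changes by $O(1/r)$. This proves the claim.

*Step 4: cutting into blocks.* Write $b=\sum b_{l,l'}e_l(x)e_{l'}(y)$. Then
$$Ae_k=\sum b_{l,l'}\,\hat a(k+l')\,e_{k+l+l'}.$$
So $T=AQ^{1/2}$ is a band matrix, with entries $O((1+|k|)^{-1/q})$ in column $k$.

Tile $\mathbb Z^2$ by $M\times M$ squares $B$, with projections $\Pi_B$, and put $T_M=\bigoplus_B\Pi_BT\Pi_B$. The difference $T-T_M$ is a sum of a bounded number of weighted shifts. Their nonzero columns lie in a periodic set of density $O(1/M)$. By (10), $\Lambda^+(T-T_M)=O(1/M)$.

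Identify each $B$ with the corresponding real square of area $M^2$. If it contains $ru_\theta$, then for fixed $M$, (13) gives
$$\Pi_BT\Pi_B=\frac{r^{-1/q}}{2\pi i}\big(\Pi_BA_\theta\Pi_B+o(1)\big).$$
For $\xi=|\xi|u_\theta$, let $F_M^+(\xi)$ and $F_M^-(\xi)$ be the supremum and infimum over $B$ of
$$M^{-2}\operatorname{tr}\log\Big(I+\frac{|\xi|^{-2/q}}{4\pi^2}\,|\Pi_BA_\theta\Pi_B|^2\Big).$$
Write $\mathcal I_\gamma(T_M)$, a sum over squares, as an integral over the plane, and rescale by $\gamma^{q/2}$. The integrand is dominated by the integrable function $\log(1+C_M|\xi|^{-2/q})$. Fatou's lemma in both directions gives
$$\int F_M^-\,d\xi\le\Lambda^-(T_M)\le\Lambda^+(T_M)\le\int F_M^+\,d\xi.$$

The $A_\theta$ are uniformly bounded band matrices. For each integer $l\ge1$,
$$M^{-2}\operatorname{tr}|\Pi_BA_\theta\Pi_B|^{2l}=M^{-2}\sum_{k\in B}\langle|A_\theta|^{2l}e_k,e_k\rangle+O(1/M)\longrightarrow\tau(|A_\theta|^{2l}),$$
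uniformly in $B$. By polynomial approximation, both $F_M^\pm(\xi)$ tend to $\tau\log(I+|\xi|^{-2/q}|A_\theta|^2/4\pi^2)$. They are bounded by $\log(1+C|\xi|^{-2/q})$ with $C$ independent of $M$. Dominated convergence, (9) and (10) complete the proof. ∎

*Proof of Remark 3.* The cell average $a_N$ satisfies $\|a-a_N\|_2^2\le\|a-a_N\|_1=O(1/N)$. With phases referred to cell centers, $\lambda_k/n=\hat a_N(k)(1+O(|k|^2/N^2))$. Extend $\lambda_k$ by zero and put $\epsilon_k=\lambda_k/n-\hat a(k)$. The tail bound of Lemma A.1 gives $\sum|\epsilon_k|^2=O(1/N)$.

Let $\gamma=n/(W+\rho J)$ and $L=\gamma^{q/2}$, so that $L=o(N)$. For small fixed $\delta$,
$$\sum_k\log(1+\gamma d_k|\epsilon_k|^2)\le\sum_{|k|\le\delta L}\log(1+L^\beta d_k)+\delta^{-\beta}L^3\sum_k|\epsilon_k|^2=O(\delta L^2)+o(L^2).$$
The error operator thus has $\Lambda^+=0$, and (10) applies. ∎

### A.3. The differential equation

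For $m\in(0,1]$, let $h$ solve (5). It is even, analytic and positive on $\mathbb R$, by conservation of $h'^2+h^2+\frac2ph^{-p}$. Let $\phi(m)/2$ be the first positive root of $h'\sin2\theta=h\cos2\theta$.

**Lemma A.2.** *For $0<p\le2$, the map $m\mapsto\phi(m)$ is an increasing bijection from $(0,1]$ onto $(0,\pi/2]$. Define*
$$E(\phi)=\int_{-\phi/2}^{\phi/2}h^{-p}d\theta\quad(0<\phi\le\tfrac\pi2),\qquad E(\phi)=\frac\pi2\Big(\frac{2\phi}\pi\Big)^{\frac{2-p}{2+p}}\quad(\tfrac\pi2\le\phi\le\pi),$$
*and $E(0)=E(0+)$. If $p=2$, then $E\equiv\pi/2$. If $p<2$, then $E$ is strictly concave on $[0,\pi]$.*

*Proof.* If $p=2$, then $h^2=m^2\cos^2\theta+m^{-2}\sin^2\theta$. Direct calculation gives $\tan(\phi/2)=m^2$ and $E=\pi/2$.

Let $p<2$, and put
$$g=\cos2\theta-\frac{h'}h\sin2\theta,\qquad\omega=h^{-2-p}\sin^22\theta.$$
Equation (5) gives
$$g'\sin2\theta=-(1-g^2+\omega),\qquad\omega'\sin2\theta=\omega\,[(2+p)g+(2-p)\cos2\theta].$$
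Near zero, $g=1-2m^{-2-p}\theta^2+O(\theta^4)$. Since $\int d\theta/\sin2\theta$ diverges at $\pi/2$, $g$ decreases to a simple zero before $\pi/2$. So $\phi(m)$ exists and is smooth.

Use $\delta=1-g\in(0,1]$ as the independent variable. Then
$$\frac{d\log\tan\theta}{d\delta}=\frac2{1-g^2+\omega},\qquad\frac{d\log\omega}{d\delta}=\frac{(2+p)g+(2-p)\cos2\theta}{1-g^2+\omega}.\tag{14}$$
Taylor expansion at zero gives
$$2\theta^2=m^{2+p}\delta+O(\delta^2),\qquad\omega=2\delta-\tfrac13\big[1+p+(2-p)m^{2+p}\big]\delta^2+O(\delta^3).$$

Compare two solutions with $m<\tilde m$ at equal $\delta$. For small $\delta$ we have $\omega>\tilde\omega$. While this persists, the first equation in (14) shows that $\tan\theta/\tan\tilde\theta$ decreases from its initial value $(m/\tilde m)^{1+p/2}<1$. At a first point with $\omega=\tilde\omega$ we would therefore have $\theta<\tilde\theta$. The second equation would then give $d(\omega-\tilde\omega)/d\delta>0$, which is impossible at a first zero.

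It follows that $\phi$ strictly increases with $m$, and that the terminal value $\omega_1=\omega|_{\delta=1}$ strictly decreases. At $m=1$ we have $h\equiv1$, $\phi=\pi/2$ and $\omega_1=1$. Comparison with this solution gives $\omega_1\ge1$ and $\tan(\phi/2)\le m^{1+p/2}$. This proves the first assertion.

Write $h_1=h(\phi/2)$, so that $h'(\phi/2)=h_1\cot\phi$. Integration by parts gives
$$\Big(\frac12+\frac1p\Big)E=\int_{-\phi/2}^{\phi/2}\Big(\frac{h^2-h'^2}2+\frac{h^{-p}}p\Big)d\theta+h_1^2\cot\phi.$$
Differentiate in $m$. The terms containing $\partial_mh$ cancel, by (5) and the boundary condition. What remains is
$$\Big(\frac12+\frac1p\Big)\,dE=\Big(\frac{h_1^{-p}}p-\frac{h_1^2}{2\sin^2\phi}\Big)d\phi=h_1^{-p}\Big(\frac1p-\frac1{2\omega_1}\Big)d\phi.$$
Now $h_1^{2+p}=\sin^2\phi/\omega_1$ increases with $m$. So both factors on the right are positive and strictly decreasing, and $E$ is increasing and strictly concave on $(0,\pi/2]$.

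At $\phi=\pi/2$ we get $E=\pi/2$ and $E'=(2-p)/(2+p)$. These match the value and slope of the strictly concave power that defines $E$ beyond $\pi/2$. ∎

Note that $E_\beta=E(\pi/3)$.

### A.4. A single arc

Fix $0<\phi<\pi$, and use the coordinates $x_1=x\cdot u_{-\phi/2}$ and $x_2=x\cdot u_{\phi/2}$. A *$\phi$-sector* is a convex body in the quadrant $x_1,x_2\ge0$ that is closed under decreasing either coordinate within that quadrant.

For $\phi\le\pi/2$, let $S_0$ be the convex hull of the origin and the arc with support function $h$ on $[-\phi/2,\phi/2]$, where $h$ comes from Lemma A.2. The boundary condition puts the ends of this arc on the two coordinate axes, so $S_0$ is a $\phi$-sector. Its arc has radius of curvature $h^{-1-p}$. With angular integrals in this subsection taken over $[-\phi/2,\phi/2]$, this gives
$$\int R_{S_0}^q\,d\theta=2|S_0|=E(\phi).\tag{15}$$

**Lemma A.3.** *Every $\phi$-sector $S$ satisfies*
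$$\int R_S^q\,d\theta\le E(\phi)^{1-q/2}(2|S|)^{q/2}.$$
*If $p=2$, equality forces $S$ to be a quarter ellipse $\{x_1,x_2\ge0:\ c_1x_1^2+c_2x_2^2\le1\}$. If $p<2$ and $\phi\le\pi/2$, equality forces $S$ to be a dilate of $S_0$.*

*Proof.* Let $h_S$ be the support function of $S$. Since $\int h_SR_S\,d\theta\le2|S|$, Hölder's inequality gives
$$\int R_S^q\,d\theta\le(2|S|)^q\Big(\int h_S^{-p}d\theta\Big)^{1-q}.$$
It is therefore enough to prove, with the stated equality cases, that
$$\Psi(S):=(2|S|)^{p/2}\int h_S^{-p}d\theta\le E(\phi)^{1+p/2}.\tag{16}$$

Write $y=y_1u_{-\phi/2}+y_2u_{\phi/2}$, so that $x\cdot y=x_1y_1+x_2y_2$. Put $S^\circ=\{y:\ y_1,y_2\ge0,\ h_S(y)\le1\}$. Then
$$\int h_S^{-p}d\theta=p\int_{S^\circ}|y|^{p-2}dy,\qquad|y|^2=y_1^2+y_2^2+2y_1y_2\cos\phi.$$

*Case 1: $p=2$ or $\phi>\pi/2$.* The product $|S||S^\circ|$ can be computed in these coordinates, since the two Jacobians cancel. Reflect $S$ in both coordinate axes and apply the Blaschke–Santaló inequality [19]. This gives $|S||S^\circ|\le\pi^2/16$, with equality only for quarter ellipses. By Hölder's inequality,
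$$\Psi(S)\le\phi^{1-p/2}(4|S||S^\circ|)^{p/2}\le\phi^{1-p/2}(\pi/2)^p=E(\phi)^{1+p/2}.$$

*Case 2: $p<2$ and $\phi\le\pi/2$.* By (15), we must show $\Psi(S)\le\Psi(S_0)$. For $0<\epsilon<1$, let $S_\epsilon$ be the convex hull of the points with coordinates
$$\big(x_1^{1-\epsilon}\tilde x_1^{\epsilon},\ x_2^{1-\epsilon}\tilde x_2^{\epsilon}\big),\qquad x\in S_0,\quad\tilde x\in S.$$
It is a $\phi$-sector. By Hölder's inequality, $S_\epsilon^\circ$ contains the corresponding geometric means of points of $S_0^\circ$ and $S^\circ$.

In logarithmic coordinates, the measures $dx$ and $|y|^{p-2}dy$ have densities proportional to
$$e^{s_1+s_2}\qquad\text{and}\qquad e^{s_1+s_2}\big(e^{2s_1}+e^{2s_2}+2e^{s_1+s_2}\cos\phi\big)^{p/2-1}.$$
Both are log-concave, because $\cos\phi\ge0$ and $p<2$. Applying the Prékopa–Leindler inequality to each gives
$$\Psi(S_\epsilon)\ge\Psi(S_0)^{1-\epsilon}\Psi(S)^\epsilon.\tag{17}$$

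Choose $C$ with $C^{-1}S_0\subset S\subset CS_0$. Then $C^{-\epsilon}S_0\subset S_\epsilon\subset C^\epsilon S_0$, the second inclusion by the arithmetic–geometric mean inequality. So $Y=h_{S_\epsilon}/h=1+O(\epsilon)$ uniformly.

Let $\mathbb E$ denote the average against $h^{-p}d\theta/E(\phi)$. The two straight sides of $S_0$ contribute nothing to the mixed area $V(S_0,S_\epsilon)$, which therefore equals $|S_0|\,\mathbb EY$. Minkowski's inequality gives $|S_\epsilon|\le|S_0|(\mathbb EY)^2$. Hence
$$\Psi(S_\epsilon)/\Psi(S_0)\le(\mathbb EY)^p\,\mathbb E(Y^{-p})=1+O(\epsilon^2).$$
Comparing with (17) as $\epsilon\to0$ proves (16).

Suppose $\Psi(S)=\Psi(S_0)$. Applying (16) to $S_{1/2}$ shows that both uses of Prékopa–Leindler are equalities. In a case of equality, the two input functions agree almost everywhere up to a translation and a constant factor [20]. For the second density, this means that a positive diagonal map sends $S_0^\circ$ onto $S^\circ$ and multiplies $|y|^{p-2}$ by a constant. Since $p<2$, this map is a scalar. So $S$ is a dilate of $S_0$. ∎

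### A.5. Proof of inequality (7) and its equality cases

Let $D=K-K$.

*Step 1: two hexagons.* This step is Chakerian's argument [13]. We find points $z_1,z_2,z_3\in\partial D$ with sum zero, and outer unit normals $\nu_i$ at $z_i$, such that a translate of $K$ lies in $G/2$, where
$$G=\{x:\ |x\cdot\nu_i|\le h_D(\nu_i),\ i=1,2,3\}.$$

Suppose first that $K$ is smooth and strictly convex. Each $z_1\in\partial D$ determines a unique $z_2\in\partial D\cap(\partial D-z_1)$ on its left, depending continuously on $z_1$. Put $z_3=-z_1-z_2$.

The supporting strip of $K$ with normal $\nu_i$ has width $h_D(\nu_i)$. Its midline is $x\cdot\nu_i=m_i$, where $m_i=(h_K(\nu_i)-h_K(-\nu_i))/2$. As $z_1$ moves to $-z_1$, the determinant with rows $(\nu_i,m_i)$ changes sign. At a zero the three midlines meet, and we translate their common point to the origin.

For general $K$, approximate and pass to a subsequence. The translations stay bounded because $G\subset2D$, as the description of $G$ in the next step shows.

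*Step 2: an area inequality.* The points $\pm z_i$ are the vertices of an affinely regular hexagon $H$. Put $\Delta_0=|H|/6$. The polygon $G$ consists of $H$ and a possibly degenerate triangle on each side of $H$. Let $\Delta_1,\Delta_2,\Delta_3$ be the areas of three consecutive triangles, and let $c_i$ be the area of the part of $D$ in the $i$th one. Then
$$|D|=6\Delta_0+2\sum_{i=1}^3 c_i,\qquad|G|=6\Delta_0+2\sum_{i=1}^3\Delta_i.$$

To compare areas, make $H$ regular by a linear map. The support line at its $i$th vertex makes an angle $\vartheta_i\in[0,\pi/3]$ with the next side, and $\pi/3-\vartheta_i$ with the previous one. Put $t_i=\sin(\pi/3-\vartheta_i)/\sin\vartheta_i$, with indices modulo 3. Elementary trigonometry and Routh's identity give
$$\frac{\Delta_i}{\Delta_0}=\frac1{1+t_i+1/t_{i+1}},\qquad1-\sum_{i=1}^3\frac{\Delta_i}{\Delta_0}=\frac{(t_1t_2t_3-1)^2}{\prod_i(1+t_{i+1}+t_it_{i+1})}\ge0.\tag{18}$$
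The inequality extends to degenerate angles by continuity.

Return to the original coordinates. Both $K$ and $-K$ lie in $G/2$, so $V(K,-K)\le|G|/4$. Since $|D|=2|K|+2V(K,-K)$,
$$|K|\ge\frac{|D|}2-\frac{|G|}4=\sum_{i=1}^3(c_i+\Delta_i)+\frac32\Big(\Delta_0-\sum_{i=1}^3\Delta_i\Big)\ge\sum_{i=1}^3(c_i+\Delta_i).\tag{19}$$

*Step 3: three sectors.* The normals $\pm\nu_i$ divide a half circle into intervals of lengths $\phi_i<\pi$, with $\sum\phi_i=\pi$. Suppose the $i$th triangle is nondegenerate, with base $XY$ and apex $Z$. Take $X+Y-Z$ as the origin. After a rotation, the convex hull of this point and the arc of $\partial D$ from $X$ to $Y$ is a $\phi_i$-sector $S_i$. Its area is $c_i+\Delta_i$.

If the triangle is degenerate, the arc is a segment and contributes nothing to $\int R_D^q$. In that case set $|S_i|=0$.

Lemma A.3, Hölder's inequality, Lemma A.2 and (19) now give
$$\begin{aligned}\frac12\int_0^{2\pi}R_D^q\,d\theta&\le\sum_iE(\phi_i)^{1-q/2}(2|S_i|)^{q/2}\\&\le\Big(\sum_iE(\phi_i)\Big)^{1-q/2}\Big(2\sum_i|S_i|\Big)^{q/2}\\&\le(3E_\beta)^{1-q/2}(2|K|)^{q/2}.\end{aligned}$$
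This is (7).

*Step 4: attainment.* The normal intervals of the three sides of $K_\beta$, together with their opposites, tile the circle. With the scale fixed by (5), identity (15) gives $\int R_D^q=6E_\beta$ and $2|K_\beta|=3E_\beta$. So equality holds in (7).

Equality is preserved by similarities. For $\beta=0$ it is preserved by all invertible affine maps, because affine arc length and $|K|^{1/3}$ scale by the same factor.

*Step 5: uniqueness.* Suppose equality holds in (7).

If $\beta>0$, strict concavity gives $\phi_i=\pi/3$, and equality in Hölder's inequality makes the areas $|S_i|$ equal. By Lemma A.3, the three sectors are congruent dilates of $S_0$.

If $\beta=0$, the $S_i$ are quarter ellipses of equal area, so the numbers $\Delta_i=2|S_i|/\pi$ are equal. Equality in (19) gives $\Delta_i=\Delta_0/3$. By (18), $t_i+1/t_{i+1}=2$ for each $i$. Summing gives $\sum(t_i+1/t_i)=6$, so every $t_i=1$.

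In either case, after a similarity, or a linear map when $\beta=0$, we have $D=K_\beta-K_\beta$. Moreover $G/2$ is the regular hexagon that has the corners of $K_\beta$ as alternate vertices.

It remains to recover $K$. Equality in (19) gives $V(K,-K)=V(K,G/2)$. Hence $h_K(-u)=h_{G/2}(u)$ for $\sigma_K$-almost every $u$.

Let $z$ be a vertex of $G/2$, with open normal cone $N_z$. If $\sigma_K(N_z)>0$, the last identity forces $-z\in K$. Since $\sigma_K(N_z)+\sigma_K(-N_z)=\sigma_D(N_z)>0$, the body $K$ contains at least one of $\pm z$. It cannot contain two adjacent vertices, because $\partial D$ contains no segment. So it contains three alternate vertices.

Whenever $-z\in K$, we have on $N_z$
$$h_K(-u)=z\cdot u,\qquad h_K(u)=h_D(u)-z\cdot u.$$
The three vertices therefore determine $K$. The two possible choices give $K=\pm K_\beta$. ∎

### A.6. Proof of Propositions 3.2 and 3.3

For $a=1_K$, the measure $\sigma$ of A.1 is $\sigma_K+\sigma_{-K}=\sigma_{K-K}$. Thus $f=R_{K-K}$.

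Under (1) we have $A_\theta=A_\theta1_{\Omega_2}$, and the projection $1_{\Omega_2}$ has trace $|\Omega_2|$. By the identity in (11), $\tau(|A_\theta|^2)\le|\Omega_2|f(\theta)$. Jensen's inequality gives
$$\tau(|A_\theta|^{2q})\le|\Omega_2|^{1-q}\,\tau(|A_\theta|^2)^q\le|\Omega_2|\,f(\theta)^q.$$
The same argument for the adjoint gives this bound with $\Omega_1$ in place of $\Omega_2$. By Proposition 3.1,
$$\Lambda\le C_q\,v\int_0^{2\pi}R_{K-K}^q\,d\theta.\tag{20}$$
Now (7) gives (4) and (6), and Step 5 of A.5 gives the necessary conditions for equality.

Conversely, for an affine image of $K_\beta$, the set $\Gamma_\theta$ is a single point $z$ for almost every $\theta$. Then
$$\tau(|A_\theta|^{2q})=f(\theta)^q\,|\Omega_1\cap(\Omega_2+z)|.$$
If the pinhole is unvignetted, (20) is therefore an equality. Step 4 of A.5 completes the proof. ∎
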